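\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Oa}{O_{a.co.}}

\begin{document}
\title{\bf A short proof of uniform $k$NN rates in semiparametric functional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given for the uniform almost-complete rate of the $k$NN estimator in the semi-functional partial linear single-index model. It rests on three binomial counts and one exponential moment, and needs no entropy condition. The moment hypotheses of the original statement are shown to be insufficient. They are completed here, and the tail restriction we add is proved to be necessary when more than two moments exist and the local sample size grows polynomially.
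\end{abstract}

\noindent\textit{Keywords:} Almost-complete convergence; Functional single-index; $k$NN regression; Moment conditions.

\section{Introduction}

In semiparametric functional regression, the number of neighbours, the functional direction and the linear coefficients are usually all selected from the data. A rate of consistency should therefore hold uniformly in these three parameters. Such a rate is the main result (Theorem 3.1) of \citet{nav21}. Their proof applies Theorem 3.3(b) of \citet{nav19}, first to the response minus its linear part and then to each scalar covariate. That theorem carries the probabilistic work. It belongs to the uniform-in-bandwidth approach (see e.g.\ \citealt{em05}, and \citealt{kara} for functional $k$NN), in which the random radius is trapped in an interval and empirical process inequalities control the kernel estimator over the whole interval.

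At a fixed point, however, the $k$NN estimator uses only polynomially many weight vectors, and they are deterministic once the curves are given. So a union bound can replace the empirical process. This idea is known in nonparametric $k$NN regression (see \citealt{kpo11} for the closest argument, \citealt{jiang19} for sub-Gaussian noise, or \citealt{rk19} for bounded responses). Those bounds do not yield the present result; in particular, Kpotufe's contains an extreme quantile of the noise as a factor. We avoid this loss by cutting an exponential moment at a logarithmic level, in the manner of \citet{fn71}. The same exponential moment also absorbs the linear component, so the scalar covariates never have to be regressed on the curve.

The aim of this note is to write out this proof, whose only outside tool is the Chernoff bound for a binomial variable. One point must be made at the outset: \emph{the theorem is false under the hypotheses as printed}. They ask for one finite moment of the error and put no tail condition on the scalar covariates, and each of these two gaps leads to a counterexample. We prove the original conclusion, with the same rate, uniformity and mode of convergence, after completing the moment hypotheses. Several other hypotheses are dropped.

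Section \ref{s:method} recalls the model and the estimator. Section \ref{s:asym} states the theorem and explains how far the added conditions are forced. All proofs are in Appendix \ref{s:proofs}, where Section \ref{s:main} alone proves the theorem.

\section{The statistical setting}\label{s:method}

\subsection{The regression model}

Let $(\bX_i,\cX_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\bX,\cX,Y)\in\mathbb{R}^p\times\mathcal{H}\times\mathbb{R}$, where $\mathcal{H}$ is a separable Hilbert space. The model is
\[
Y_i=\bX_i^\top\bb_0+m_{\theta_0}(\cX_i)+\varepsilon_i,\qquad
m_{\theta_0}(\cdot)=m(\langle\theta_0,\cdot\rangle),\qquad
\E(\varepsilon_i\mid\bX_i,\cX_i)=0 .
\]
The target is $m_{\theta_0}(\chi)$ at a fixed $\chi\in\mathcal{H}$.

\subsection{The $k$NN estimator}

Put $d_\theta(z,\chi)=|\langle\theta,z-\chi\rangle|$ and $N_\theta(h)=\#\{i:d_\theta(\cX_i,\chi)\le h\}$. Let $H_{k,\theta}=\min\{h:N_\theta(h)=k\}$. Given a kernel $K$, the estimator is
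\[
\widehat m^*_{k,\theta,\bb}(\chi)=\sum_{i=1}^n w_i\,(Y_i-\bX_i^\top\bb),\qquad
w_i=w_i(k,\theta)=\frac{K(d_\theta(\cX_i,\chi)/H_{k,\theta})}{\sum_{j=1}^nK(d_\theta(\cX_j,\chi)/H_{k,\theta})},
\]
with $0/0=0$. Maxima over $(k,\theta)$ always run over $k_{1,n}\le k\le k_{2,n}$ and $\theta\in\Theta_n$. The quantity to be bounded is
\[
\Delta_n=\sup_{\bb\in\Psi_n}\max_{k,\theta}\big|\widehat m^*_{k,\theta,\bb}(\chi)-m_{\theta_0}(\chi)\big| .
\]

\section{Asymptotic results}\label{s:asym}

\subsection{Assumptions}

Throughout, $n$ is large enough, $C_1$ and $C_2$ are fixed positive constants, and $C$ is a constant that may change from line to line. We write $Z_n=\Oa(z_n)$ if $\sum_n\PP(|Z_n|>Az_n)<\infty$ for some constant $A$. Let $\phi_\theta(h)=\PP(d_\theta(\cX,\chi)\le h)$. Given a positive function $f$, integers $1\le k_{1,n}\le k_{2,n}\le n$, numbers $\rho_n\in(0,1)$ and constants $0<\lambda\le\delta$, set
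\begin{equation}\label{ab}
a_n=\lambda f^{-1}\Big(\frac{\rho_nk_{1,n}}{n}\Big),\qquad
b_n=\delta f^{-1}\Big(\frac{k_{2,n}}{\rho_nn}\Big),\qquad
v_n=\sqrt{\frac{\log n}{nf(a_n)}} .
\end{equation}

\noindent-- The curves are bounded and the regression is H\"older at $\chi$. For some $\alpha_0>0$ and all $z$ in a fixed $d_{\theta_0}$-neighbourhood of $\chi$,
\begin{equation}\label{A1}
\|\cX\|\le C,\qquad |m_{\theta_0}(z)-m_{\theta_0}(\chi)|\le Cd_{\theta_0}(z,\chi)^{\alpha_0}.
\end{equation}
-- The parameter sets satisfy, for some $\alpha>0$ and some positive $c_n\to0$,
\begin{equation}\label{A2}
\Psi_n=\{\bb:\|\bb-\bb_0\|\le c_n\},\qquad
\mathrm{card}(\Theta_n)\le n^\alpha,\qquad
\max_{\theta\in\Theta_n}\|\theta-\theta_0\|\le Cb_n .
\end{equation}
-- For each $\theta\in\Theta_n$, the law of $d_\theta(\cX,\chi)$ has no atoms, and
\begin{equation}\label{A3}
C_1f(h)\le\phi_\theta(h)\le C_2f(h)\quad(h>0),\qquad
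f(h/2)\ge C_1f(h)\quad(a_n\le h\le b_n).
\end{equation}
-- The range of $k$ satisfies, for each $\theta\in\Theta_n$,
\begin{gather}
a_n\le\phi_\theta^{-1}\Big(\frac{\rho_nk_{1,n}}{n}\Big),\qquad
\phi_\theta^{-1}\Big(\frac{k_{2,n}}{\rho_nn}\Big)\le b_n,\label{A4}\\
b_n\to0,\qquad v_n\to0,\qquad
\min\Big\{\frac{1-\rho_n}{4},\frac{(1-\rho_n)^2}{4\rho_n}\Big\}\frac{k_{1,n}}{\log n}>\alpha+2 .\label{A5}
\end{gather}
-- The kernel is measurable and
\begin{equation}\label{A6}
C_11_{(0,1/2)}\le K\le C_21_{(0,1/2)} .
\end{equation}
-- For some $r\ge2$,
\begin{equation}\label{mom}
\E(|\varepsilon|^r+\|\bX\|^r\mid\cX)\le C\quad\text{a.s.}
\end{equation}

Conditions (\ref{A1})--(\ref{A6}) are among those of \citet{nav21}, with two conventions made explicit. The first is the absence of atoms, without which $H_{k,\theta}$ fails to exist with positive probability. The second is the link (\ref{ab}) between $(a_n,b_n)$ and $(k_{1,n},k_{2,n})$, which is the one under which their $k$NN and kernel rates coincide. Some link is needed, since otherwise $b_n$ could be constant and $\Theta_n$ need not approach $\theta_0$.

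The part of (\ref{mom}) about $\varepsilon$ follows from their condition $\E(|Y-\bX^\top\bb_0|^r\mid\cX)\le C$ by conditional centring. The part about $\bX$ is not in their list, although their proof uses each $X_j$ as a response variable.

On the other hand, we do not assume their entropy and pointwise measurability condition, their two conditions on the regressions $g_{j,\theta_0}$ of $X_j$ on $\langle\theta_0,\cX\rangle$, or their condition $\log n/(na_n)\to0$.

\subsection{Uniform rate of consistency}

Write $R_n=b_n^{\alpha_0}+v_n+c_n$ for the claimed rate, and let
\begin{gather*}
U_i=|\varepsilon_i|+c_n\|\bX_i\|,\qquad M_n=\max_{k,\theta}\max_i w_iU_i,\\
\ell_n=1+(r-2)\log(1/v_n),\qquad
\pi_n=\PP\Big(\min_{\theta\in\Theta_n}d_\theta(\cX,\chi)\le b_n\Big).
\end{gather*}
Thus $M_n$ is the largest contribution of a single observation to the stochastic error.

\begin{theorem}\label{thm}
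Assume (\ref{A1})--(\ref{mom}) and any one of the following:
\begin{itemize}
\item[(i)] $\E\big(e^{t_0(|\varepsilon|+\|\bX\|)}\mid\cX\big)\le C$ a.s., for some $t_0>0$;
\item[(ii)] $\sum_n n\pi_n(v_n/\ell_n)^r<\infty$;
\item[(iii)] $M_n=\Oa(R_n\ell_n/\log n)$.
\end{itemize}
Then $\Delta_n=\Oa(R_n)$, that is,
\begin{equation}\label{rate}
\Delta_n=O\left(f^{-1}\Big(\frac{k_{2,n}}{\rho_nn}\Big)^{\alpha_0}\right)
+\Oa\left(\sqrt{\frac{\log n}{nf\big(\lambda f^{-1}(\rho_nk_{1,n}/n)\big)}}\right)+O(c_n).
\end{equation}
\end{theorem}

Case (i) covers bounded, Gaussian and sub-exponential variables over the entire original range of $k$. Case (ii) covers heavy tails. For instance, it holds if $nf(a_n)\ge n^\gamma$ for some $\gamma>0$ and $r>4/\gamma$. Case (iii) comes from the same proof, and is included because it has a converse. Uniformity gives the data-driven version at once.

\begin{corollary}
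Under the conditions of Theorem \ref{thm}, let $\hat k$, $\hat\theta$ and $\hat\bb$ be any statistics with values in $\{k_{1,n},\dots,k_{2,n}\}$, $\Theta_n$ and $\Psi_n$. Then $\widehat m^*_{\hat k,\hat\theta,\hat\bb}(\chi)-m_{\theta_0}(\chi)=\Oa(R_n)$.
\end{corollary}

\subsection{A by-product on the necessity of tail conditions}

The next two results are not used in the proof of Theorem \ref{thm}. The first shows that, in the usual polynomial regime, the theorem covers every model satisfying (\ref{A1})--(\ref{mom}) with $r>2$ for which (\ref{rate}) is true.

\begin{proposition}\label{nec}
Assume (\ref{A1})--(\ref{A6}) and $\E(|\varepsilon|+\|\bX\|\mid\cX)\le C$. Then (\ref{rate}) implies $M_n=\Oa(R_n)$. In particular, if (\ref{mom}) holds with $r>2$ and $nf(a_n)\ge n^\gamma$ for some $\gamma>0$, then (\ref{rate}) is equivalent to (iii).
\end{proposition}

The second gives the counterexamples. It also shows that (ii) identifies the exact number of moments needed for the classical choice of $k$.

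\begin{proposition}\label{cex}
Let $\alpha_0>0$, $\gamma=2\alpha_0/(2\alpha_0+1)$ and $k_{1,n}=k_{2,n}=\lceil n^\gamma\rceil$. There is a design (a law of $\cX$, a point $\chi$, a kernel and parameter sets) with the following properties.
\begin{itemize}
\item[(a)] If $r\ge4+1/\alpha_0$, then (ii) holds.
\item[(b)] If $2\le r<4+1/\alpha_0$, then (\ref{rate}) fails for a model that satisfies (\ref{mom}) and has bounded $\bX$.
\item[(c)] The rate (\ref{rate}) also fails for a model with $\varepsilon=0$ and integrable $\bX$.
\end{itemize}
The models in (b) and (c) satisfy all the hypotheses of Theorem 3.1 of \citet{nav21}, as well as the two conventions above.
\end{proposition}

For a Lipschitz link and $k\asymp n^{2/3}$, five moments are therefore sufficient in this design, and no smaller number is.

\appendix
\section{Proofs}\label{s:proofs}

We write $\PP'$ and $\E'$ for probability and expectation given $\cX_1,\dots,\cX_n$. Under $\PP'$ the weights are constants, the pairs $(\varepsilon_i,\bX_i)$ are independent, and $\E'\varepsilon_i=0$.

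\subsection{Proof of Theorem \ref{thm}}\label{s:main}

\paragraph{Step 1: the weights.}
Let $S$ be binomial, $s>0$ and $0<\rho<1$. The Chernoff bounds (see e.g.\ Theorem 2.1 in \citealt{jlr}) give
\[
\PP(S\ge s)\le e^{-(1-\rho)^2s/2}\ \text{ if }\E S\le\rho s,\qquad
\PP(S\le\rho s)\le e^{-(1-\rho)^2s/2}\ \text{ if }\E S\ge s .
\]
By (\ref{A3}) and (\ref{A4}), we have $\E N_\theta(a_n)\le\rho_nk_{1,n}$, $\E N_\theta(b_n)\ge k_{2,n}/\rho_n$ and $\E N_\theta(a_n/2)\ge C_1^2nf(a_n)$. Hence each of the inequalities
\[
N_\theta(a_n)<k_{1,n},\qquad N_\theta(b_n)>k_{2,n},\qquad N_\theta(a_n/2)>\tfrac12C_1^2nf(a_n)
\]
fails with probability at most $n^{-\alpha-2}$. For the first two, take $\rho=\rho_n$ and note that the minimum in (\ref{A5}) is at most $(1-\rho_n)^2/2$. For the third, take $\rho=1/2$ and use $v_n\to0$.

Let $G_n$ be the event that, for every $\theta\in\Theta_n$, all three inequalities hold and the distances $d_\theta(\cX_i,\chi)$ are positive and distinct. It depends only on the curves, and $\PP(G_n^c)\le3n^{-2}$. On $G_n$ we have $a_n<H_{k,\theta}\le b_n$, so by (\ref{A6}) the denominator of $w_i$ is at least $C_1N_\theta(a_n/2)$. With $\kappa=C_1^3/(2C_2)$, it follows that for all $(k,\theta)$
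\begin{equation}\label{w}
\sum_iw_i=1,\qquad 0\le w_i\le\frac{v_n^2}{\kappa\log n},\qquad
w_i=0\ \text{ if }d_\theta(\cX_i,\chi)>b_n .
\end{equation}

\paragraph{Step 2: the bias.}
On $G_n$,
\[
\widehat m^*_{k,\theta,\bb}(\chi)-m_{\theta_0}(\chi)
=\sum_iw_i\big(m_{\theta_0}(\cX_i)-m_{\theta_0}(\chi)\big)
+\sum_iw_i\big(\varepsilon_i+\bX_i^\top(\bb_0-\bb)\big).
\]
If $w_i>0$, then $d_{\theta_0}(\cX_i,\chi)\le b_n+\|\theta-\theta_0\|\,\|\cX_i-\chi\|\le Cb_n\to0$. By (\ref{A1}), the first sum is at most $Cb_n^{\alpha_0}$ in absolute value. Therefore
\begin{equation}\label{dec}
\Delta_n\le Cb_n^{\alpha_0}+\max_{k,\theta,\pm}\sum_iw_i\xi_i,\qquad
\text{where }\xi_i=\pm\varepsilon_i+c_n\|\bX_i\|
\end{equation}
and the sign is the same for all $i$. The maximum has at most $2n^{\alpha+1}$ terms.

\paragraph{Step 3: one exponential moment.}
In case (i), redefine $\ell_n=\infty$. In every case there is a constant $V$ such that
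\begin{equation}\label{V}
\E'\|\bX_i\|\le V,\qquad \E'\big(U_i^2e^{\min\{v_nU_i,\ell_n\}}\big)\le V .
\end{equation}
In case (i) this holds because $v_n\to0$. Otherwise it follows from (\ref{mom}), because the exponential factor is at most $e$ when $U_i\le1/v_n$, and at most $e^{\ell_n}=e\,v_n^{2-r}\le e\,U_i^{r-2}$ when $U_i>1/v_n$.

Fix $\eta\in(0,\kappa]$ and put $t=\eta\log n/R_n$. Work on $G_n$, fix $k$, $\theta$ and a sign, and let $u_i=tw_i$. By (\ref{w}), $\sum_iu_i=t$ and $u_i\le v_n^2/R_n\le v_n$. We claim that
\begin{equation}\label{key}
e^{u_i\xi_i}\,1_{\{u_iU_i\le\ell_n\}}\le1+u_i\xi_i+u_i^2U_i^2e^{\min\{v_nU_i,\ell_n\}} .
\end{equation}
Indeed, put $x=u_i\xi_i$, so that $|x|\le u_iU_i$. If the indicator equals $1$, use $e^x\le1+x+x^2e^{|x|}$. If it equals $0$, use $1+x+x^2>0$.

By (\ref{V}), the right side of (\ref{key}) has conditional mean at most $1+Vu_i(c_n+v_n)\le e^{Vu_iR_n}$. The event $tM_n\le\ell_n$ implies $u_iU_i\le\ell_n$ for all $i$. So Markov's inequality and independence give
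\[
\PP'\Big(\sum_iw_i\xi_i>AR_n,\ tM_n\le\ell_n\Big)\le e^{-tAR_n}\prod_ie^{Vu_iR_n}=n^{-\eta(A-V)} .
\]
Take $A=V+(\alpha+3)/\eta$ and sum over the terms of the maximum in (\ref{dec}). This yields
\begin{equation}\label{final}
\PP\big(\Delta_n>(A+C)R_n\big)\le5n^{-2}+\PP\big(G_n\cap\{tM_n>\ell_n\}\big).
\end{equation}

It remains to see that the last term is summable. In case (i) it is zero. In case (iii) it is summable once $\eta$ is small enough. In case (ii), the event requires an index $i$ with $\min_\theta d_\theta(\cX_i,\chi)\le b_n$ and $v_nU_i>\ell_n$. By (\ref{mom}) and Markov's inequality given $\cX_i$, this has probability at most $Cn\pi_n(v_n/\ell_n)^r$. \qed

\subsection{Proof of Proposition \ref{nec}}

This is the usual symmetrization argument for converses in complete convergence (see e.g.\ \citealt{bk65}). We use L\'evy's inequality: for independent symmetric vectors $Z_i$ in a finite-dimensional normed space, $\PP(\max_i\|Z_i\|>s)\le2\PP(\|\sum_iZ_i\|>s)$ (Proposition 2.3 in \citealt{lt91}).

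Work on $G_n$ and consider the arrays $\zeta_i=\big(w_i(k,\theta)\varepsilon_i,\,w_i(k,\theta)\bX_i\big)_{k,\theta}$, with the norm
\[
\big\|(y_{k,\theta},x_{k,\theta})_{k,\theta}\big\|_*=\max_{k,\theta}\big(|y_{k,\theta}|+c_n\|x_{k,\theta}\|\big).
\]
Then $M_n=\max_i\|\zeta_i\|_*$. Taking the supremum over the ball $\Psi_n$ in the identity of Step 2 gives $\|\sum_i\zeta_i\|_*\le\Delta_n+Cb_n^{\alpha_0}$. (Steps 1 and 2 use no moment condition.)

Let $(\tilde\zeta_i)$ be an independent copy of $(\zeta_i)$ under $\PP'$. By (\ref{w}), $\E'\|\tilde\zeta_i\|_*\le Cv_n^2/\log n\le R_n/2$. So $\PP'(\|\tilde\zeta_i\|_*\le R_n)\ge1/2$ for each $i$. Apply this at the first index where $\|\zeta_i\|_*$ is largest, and then use L\'evy's inequality. For any $A>0$,
\begin{align*}
\PP'\big(M_n>(2A+1)R_n\big)&\le2\PP'\Big(\max_i\|\zeta_i-\tilde\zeta_i\|_*>2AR_n\Big)
\le4\PP'\Big(\Big\|\sum_i(\zeta_i-\tilde\zeta_i)\Big\|_*>2AR_n\Big)\\
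&\le8\PP'\Big(\Big\|\sum_i\zeta_i\Big\|_*>AR_n\Big)\le8\PP'\big(\Delta_n>(A-C)R_n\big).
\end{align*}
Integrating over $G_n$ and taking $A$ large proves the first assertion. Under the conditions of the second, $\ell_n/\log n$ is bounded away from zero, so $M_n=\Oa(R_n)$ implies (iii). The reverse implication is Theorem \ref{thm}. \qed

\subsection{Proof of Proposition \ref{cex}}

\paragraph{The design.}
In $\mathcal{H}=L^2[0,1]$, let $\theta_0\equiv1$ and let $\psi$ be a unit vector orthogonal to $\theta_0$. Take $p=1$, $\chi=0$, $K=1_{(0,1/2)}$ and $\cX=T\theta_0$ with $T$ uniform on $[0,1]$. Let
\[
\Theta_n=\{\theta_0\cos(j/n^2)+\psi\sin(j/n^2):0\le j<n\}.
\]
Then $\phi_\theta(h)=\min\{h/\cos(j/n^2),1\}$, and each cosine lies in $[1/2,1]$. Choose $f(h)=\min\{h,1\}$, $\alpha=\delta=1$, $\lambda=\rho_n=1/2$ and $c_n=v_n$. With $k=\lceil n^\gamma\rceil$,
\[
a_n=\frac{k}{4n},\qquad b_n=\frac{2k}{n},\qquad v_n=2\sqrt{\frac{\log n}{k}},\qquad
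b_n^{\alpha_0}\asymp k^{-1/2},\qquad R_n\asymp v_n .
\]
Boundedness of $\cX$, conditions (\ref{A2})--(\ref{A6}) and $\log n/(na_n)\to0$ follow directly.

The entropy condition of \citet{nav21} also holds, uniformly in $n$. Indeed, $K(d_\theta(\cdot,\chi)/h)$ is the indicator of $\{0<|\langle\theta,\cdot\rangle|<h/2\}$. This set is a Boolean combination of four half-planes in the coordinates $(\langle\theta_0,\cdot\rangle,\langle\psi,\cdot\rangle)$, so the class has VC dimension bounded independently of $n$. Its $L_2(Q)$ covering numbers, at radius $\epsilon$ times the norm of the envelope, are then bounded by a fixed polynomial in $1/\epsilon$ (Theorem 2.6.7 in \citealt{vw96}). Restricting to rational $h$ shows pointwise measurability.

\paragraph{Part (a).}
Here $n\pi_n\le2nb_n=4k$ and $\ell_n\asymp\log n$. Since $4+1/\alpha_0=2+2/\gamma$,
\[
n\pi_n(v_n/\ell_n)^r\le Cn^{-\gamma(r/2-1)}(\log n)^{-r/2}\le Cn^{-1}(\log n)^{-r/2},
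\]
which is summable because $r>2$.

\paragraph{Parts (b) and (c).}
Take $m=0$ and $\bb_0=0$. Let $T$, $X$ and $\varepsilon$ be independent, with $X$ and $\varepsilon$ symmetric and integrable. Then $m_{\theta_0}$ and $g_{1,\theta_0}$ vanish, so all the conditions on these functions hold.

On $G_n$, the positive weights for $\theta=\theta_0$ are equal. Their number is at most $k$, and at least $\kappa k/4$ by (\ref{w}). Fix $B>0$, and suppose that $0<s_n\le\PP(U_1>BkR_n)$ and $ks_n\to0$. Since the $U_i$ are independent of the curves,
\[
\PP(M_n>BR_n)\ge\PP(G_n)\big(1-(1-s_n)^{\kappa k/4}\big)\sim\kappa ks_n/4 .
\]
By Proposition \ref{nec}, the rate (\ref{rate}) fails if, for every $B$, there is such a sequence with $\sum_nks_n=\infty$.

For (b), pick $q$ with $r<q<2+2/\gamma$. Let $X=\pm1$ and $\PP(|\varepsilon|>x)=x^{-q}$ for $x\ge1$, so that (\ref{mom}) holds. With $s_n=(BkR_n)^{-q}$ we get $ks_n\asymp n^{-\gamma(q/2-1)}(\log n)^{-q/2}$. This tends to zero and is not summable, since $0<\gamma(q/2-1)<1$.

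For (c), let $\varepsilon=0$ and $\PP(|X|>x)=x^{-2}$ for $x\ge1$. With $s_n=(BkR_n/c_n)^{-2}$ we get $ks_n\asymp n^{-\gamma}$, which again tends to zero and is not summable. \qed

\end{document}
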